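\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fz}{\mathfrak{z}}

\begin{document}
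\title{The stability index of a connection at regular points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
To decide whether a connection that makes a function g-convex comes from a metric, Wang and Ye use the Lie algebras generated by the curvature and its first $k$ covariant derivatives. They state the bound $n^2$ for the index at which these algebras stabilize in dimension $n$. We study how far this bound can be lowered at regular points of a torsion-free connection, which form an open dense set. For $n\ge 2$ we prove three results: \emph{(1)} There is an analytic connection on $\R^n$ of index $\lfloor n^2/4\rfloor$ at every point. If $n\ge 12$, no connection has a larger index at a regular point. \emph{(2)} At a regular point where the infinitesimal holonomy algebra acts completely reducibly, the index is at most $3n-3$. \emph{(3)} The existence of a metric near a regular point is decided by $n-1$ derivatives of the curvature, and in general not by $n-2$. At non-regular points there is no bound in terms of $n$.
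\end{abstract}
\maketitle

\section{Introduction}
The g-convexity of a function depends on a metric only through its Levi-Civita connection. Since the Hessian is affine in the Christoffel symbols, it is convenient to look first for a connection that makes the function g-convex, and to ask afterwards whether this connection comes from a metric. Wang and Ye \cite{WY} take this route. For the second step they consider, at a point $x$ of an $n$-dimensional manifold, the chain
\[
\fL_0(x)\subseteq \fL_1(x)\subseteq \fL_2(x)\subseteq\cdots,
\]
where $\fL_k(x)$ is the Lie algebra generated by the curvature and its covariant derivatives of order at most $k$. The union $\fL(x)$ is the infinitesimal holonomy algebra. We call the least $k\ge0$ with $\fL_k(x)=\fL(x)$ the \emph{stability index} and denote it by $k_0(x)$. For an analytic connection on a simply connected manifold, \cite[Proposition~4.1]{WY} states that $k_0(x)\le n^2$, and that a metric exists if $\fL_{k_0}(x)$ preserves a non-degenerate symmetric bilinear form. The cost of this criterion is governed by the number of derivatives it uses, which leads to the following question.

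\begin{problem}\label{prob}
In dimension $n$, how many covariant derivatives of the curvature are needed to generate $\fL(x)$? How many are needed to decide whether the connection is Levi-Civita?
\end{problem}

Criteria of this kind go back to Eisenhart and Veblen \cite{EV}, who differentiate the integrability conditions for a parallel metric until no new condition appears. Schmidt \cite{Schmidt} formulated the problem in terms of holonomy, Kowalski \cite{Kowalski} gave an algorithm for analytic connections, and Atkins \cite{Atkins} treated smooth connections by a derived flag. To our knowledge, the general bounds available for the length of these procedures are dimension counts: $n^2$ for the holonomy algebra and $n(n+1)/2$ for the metric. Sharp bounds have been studied for the related problem of the equivalence of metrics; see for instance \cite{MW}.

\subsection*{Main results}
Problem~\ref{prob} has no finite answer at an arbitrary point, because the curvature may vanish there to high order (cf.~Example~\ref{ex:singular}). In particular, the bound $n^2$ in \cite[Proposition~4.1]{WY} needs a constant rank hypothesis. It is valid at the \emph{regular points} defined in Section~\ref{sec:prelim}, which form an open dense set. Throughout, connections are torsion-free and $n\ge2$.

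The first part of the paper answers the second question. A connection is Levi-Civita near a regular point $x$ if and only if $\fL_{n-1}(x)$ preserves a non-degenerate symmetric bilinear form (cf.~Theorem~\ref{thm:LC}). This is optimal in every dimension: we construct a connection on $\R^n$ with $\fL_{n-2}=\mathfrak{so}(n)$ and $\fL_{n-1}=\mathfrak{sl}(n,\R)$ at every point (cf.~Theorem~\ref{thm:LCsharp}).

The second part concerns the stability index. We construct a connection on $\R^n$ whose index is $\lfloor n^2/4\rfloor$ everywhere. It can be chosen so that any prescribed quadratic polynomial without critical points is g-convex (cf.~Theorem~\ref{thm:lower}). In the other direction, we prove that $k_0(x)\le\max\{n^2/4,\ 13n/4-3\}$ at every regular point (cf.~Theorem~\ref{thm:upper}). Hence
\[
\max\{k_0(x): x \text{ is a regular point of a connection in dimension } n\}=\left\lfloor \frac{n^2}{4}\right\rfloor,\qquad n\ge 12 .
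\]
For $n\le 11$ we do not determine the maximum. The main step in the upper bound is the estimate $k_0(x)\le 3n-3$ at regular points where $\fL(x)$ acts completely reducibly (cf.~Theorem~\ref{thm:reductive}). Thus, at regular points, \emph{the holonomy algebra may require quadratically many derivatives, although the existence of a metric requires only linearly many}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
Let $\nabla$ be a smooth torsion-free connection with curvature $R$ on a manifold $\M$ of dimension $n\ge2$. For $k\ge0$, the algebra $\fL_k(x)\subseteq\End(\T_x\M)$ is generated by the endomorphisms
\[
(\nabla^jR)_x(v_1,\dots,v_{j+2}),\qquad 0\le j\le k,\quad v_1,\dots,v_{j+2}\in\T_x\M .
\]
We set $\fL_{-1}(x)\coloneqq0$. The space of symmetric bilinear forms preserved by $\fL_k(x)$ is
\[
\fS_k(x)\coloneqq\{B\in\mathsf{S}^2(\T_x^*\M): B(Xv,v)=0\text{ for all }X\in\fL_k(x),\ v\in\T_x\M\}.
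\]
We write $E_{ij}$ for the matrix units and $e_1,\dots,e_n$ for the standard basis of $\R^n$. We put $N\coloneqq\lfloor n^2/4\rfloor$.

\subsection{Differential geometry}
Our reference for this subsection is \cite[Chapters~II and III]{KN}. A coframe is an $\R^n$-valued $1$-form $\theta$ that is an isomorphism on each tangent space. In a coframe, a connection is given by a matrix $\omega$ of $1$-forms. It is torsion-free if and only if $d\theta+\omega\wedge\theta=0$. Its curvature is $d\omega+\omega\wedge\omega$, and $\nabla X=dX+[\omega,X]$ for a field of endomorphisms $X$.

Let $\mathcal{L}_k$ be the Lie algebra over $\mathcal{C}^\infty(\M)$ generated by the fields $(\nabla^jR)(Y_1,\dots,Y_{j+2})$, where $j\le k$ and the $Y_i$ are vector fields. Its values at $x$ form $\fL_k(x)$. The Leibniz rule shows that, for $k\ge0$,
\begin{equation}\label{eq:rec}
\mathcal{L}_{k+1}\text{ is generated by }\mathcal{L}_k\text{ and the fields }\nabla_YX\text{ with }X\in\mathcal{L}_k .
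\end{equation}

A subbundle is \emph{parallel} if covariant differentiation preserves its sections. The holonomy algebra at $x$ always contains $\fL(x)$, and the two are equal if $\nabla$ is analytic and $\M$ is connected. By the Ambrose--Singer theorem, the holonomy algebra is spanned by the parallel translates to $x$ of the curvature endomorphisms. The holonomy group of a simply connected manifold is connected.

\subsection{Regular points}
We say that $x$ is \emph{regular} if $\dim\fL_k$ and $\dim\fS_k$ are constant near $x$ for $0\le k\le n^2$. These are finitely many bounded, semicontinuous, integer-valued functions. Hence the regular points form an open dense set.

\begin{lemma}\label{lem:regular}
A regular point has a neighbourhood $U$, diffeomorphic to a ball, over which all $\fL_k$ and $\fS_k$ are subbundles. Over $U$, the bundle $\fL$ is parallel and its fibres are the holonomy algebras of $\nabla|_U$.
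\end{lemma}
\begin{proof}
Choose a ball $U$ on which the dimensions in the definition are constant. One of the $n^2+1$ inclusions in $\fL_{-1}\subseteq\cdots\subseteq\fL_{n^2}$ is an equality $\fL_k=\fL_{k+1}$. By \eqref{eq:rec}, this bundle is parallel and equals all later ones. It contains the curvature endomorphisms, so the Ambrose--Singer theorem gives the last assertion.
\end{proof}

\begin{lemma}[Growth]\label{lem:growth}
The following hold over any open ball contained in $U$, and also after complexification.
\begin{enumerate}[(a)]
\item A parallel bundle of Lie subalgebras of $\End(\T\M)$ that contains $\fL_0$ contains $\fL$.
\item Let $I\subseteq\fL$ be a parallel bundle of ideals such that all $\fL_k+I$ have constant rank. Then the chain $I\subseteq\fL_0+I\subseteq\fL_1+I\subseteq\cdots$ increases strictly until it reaches $\fL$. In particular, $\fL_{d-1}+I=\fL$ if $\fL/I$ has rank at most $d$.
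\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from \eqref{eq:rec} by induction. If $\fL_k+I=\fL_{k+1}+I$ for some $k\ge-1$, then this bundle of subalgebras is parallel and contains $\fL_0$. Thus (b) follows from (a).
\end{proof}

\begin{example}[Non-regular points]\label{ex:singular}
Fix $m\ge1$. On $\R^n$, let $\Gamma^1_{11}=x_2^{m+1}$ and let all other Christoffel symbols vanish. The curvature is $(m+1)x_2^mE_{11}\,dx_2\wedge dx_1$, and $E_{11}$ is parallel. Hence $\fL_k(0)=0$ for $k<m$, while $\fL_k(0)=\R E_{11}$ for $k\ge m$. So $k_0(0)=m$. Since $\tr E_{11}\neq0$, the connection is not Levi-Civita near $0$, but no derivative of order less than $m$ at $0$ detects this.

For $m>n^2$ this contradicts the bound in \cite[Proposition~4.1]{WY} as it is stated. The proof given there differentiates the equality $\fL_k=\fL_{k+1}$, and so it requires that equality on a neighbourhood of the point.
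\end{example}

\section{A sharp criterion for Levi-Civita connections}
We first show that the chain $\fS_k$ stops much earlier than a dimension count suggests. The idea is to evaluate everything on one vector. A similar rank argument is applied to commutators by Kionke and Schesler \cite{KS}.

\begin{lemma}\label{lem:short}
For every $x\in\M$, there is some $-1\le k\le n-1$ such that $\fS_k(x)=\fS_{k+1}(x)$.
\end{lemma}
\begin{proof}
Suppose not. For each $0\le i\le n$, choose $B_i\in\fS_{i-1}(x)$ and $X_i\in\fL_i(x)$ such that the quadratic form $v\mapsto B_i(X_iv,v)$ is not zero. Choose $v$ at which none of these forms vanishes. Since $B_i(X_jv,v)=0$ for $j<i$, the matrix $(B_i(X_jv,v))_{i,j=0}^n$ is triangular and invertible. Thus the $n+1$ vectors $X_0v,\dots,X_nv\in\T_x\M$ are linearly independent, which is impossible.
\end{proof}

\begin{theorem}[Criterion of order $n-1$]\label{thm:LC}
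Let $x$ be a regular point and let $B$ be a non-degenerate symmetric bilinear form on $\T_x\M$. The following are equivalent:
\begin{enumerate}[(a)]
\item $B\in\fS_{n-1}(x)$.
\item Near $x$, $\nabla$ is the Levi-Civita connection of a pseudo-Riemannian metric $\mathsf{g}$ with $\mathsf{g}_x=B$.
\end{enumerate}
If they hold, $\nabla$ is analytic, and $\M$ is connected and simply connected, then $\mathsf{g}$ exists on all of $\M$.
\end{theorem}
\begin{proof}
A parallel metric is preserved by the holonomy algebra, so (b) implies (a). For the converse, we work over the ball $U$ of Lemma~\ref{lem:regular}. By Lemma~\ref{lem:short}, $\fS_k=\fS_{k+1}$ over $U$ for some $-1\le k\le n-1$. Let $\beta$ be a section of this bundle and let $X$ be a section of $\fL_k$. Writing a dot for the action of endomorphisms on forms, we have
\[
0=\nabla_Y(X\cdot\beta)=(\nabla_YX)\cdot\beta+X\cdot\nabla_Y\beta=X\cdot\nabla_Y\beta .
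\]
Hence $\fS_k$ is parallel. The endomorphisms that annihilate it form a parallel bundle of Lie algebras containing $\fL_0$. By Lemma~\ref{lem:growth}(a), $\fL$ annihilates $\fS_k$, which contains $\fS_{n-1}$.

Therefore $B$ is invariant under the holonomy group of $U$, and parallel transport extends it to a parallel metric $\mathsf{g}$ on $U$. As $\nabla$ is torsion-free, it is the Levi-Civita connection of $\mathsf{g}$. Under the last hypotheses, the holonomy group of $\M$ is connected with Lie algebra $\fL(x)$, so the extension is global.
\end{proof}

The next construction prescribes the chain $\fL_k$. For skew-symmetric matrices, coframes of this shape are familiar from the generalized Sekigawa examples of Riemannian manifolds of conullity two \cite{BKV}.

\begin{lemma}[Realization]\label{lem:real}
Let $P,Q\in\R^{n\times n}$ satisfy $Pe_j=0$ for $j\ge3$. Put $y=(0,x_2,\dots,x_n)^{\mathsf T}$ and
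\[
\theta\coloneqq dy+\Bigl(e_1+Qy+\frac{x_2^2}{2}Pe_2\Bigr)dx_1,\qquad \omega\coloneqq(x_2P+Q)\,dx_1 .
\]
On the open set where $\theta$ is a coframe, which contains $0$, the matrix $\omega$ defines an analytic torsion-free connection. Every point of this set is regular. In the coframe $\theta$, the algebra $\fL_k$ is generated by $P,(\operatorname{ad}Q)P,\dots,(\operatorname{ad}Q)^kP$.
\end{lemma}
\begin{proof}
Since $P\,dy=Pe_2\,dx_2$, we have $d\theta=(x_2P+Q)\,dy\wedge dx_1=-\omega\wedge\theta$. The curvature is $P\,dx_2\wedge dx_1$, so $\fL_0=\R P$. A constant matrix $X$ satisfies $\nabla X=(x_2[P,X]+[Q,X])\,dx_1$. By \eqref{eq:rec} and induction, $\fL_{k+1}$ is the constant algebra generated by $\fL_k$ and $[Q,\fL_k]$. The assertions follow because $\operatorname{ad}Q$ is a derivation.
\end{proof}

\begin{theorem}[Sharpness of the criterion]\label{thm:LCsharp}
For every $n\ge2$, there is an analytic connection on $\R^n$ such that every point is regular and, in a global coframe,
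\[
\fL_k=\mathfrak{so}(k+2)\quad(0\le k\le n-2),\qquad \fL_{n-1}=\fL=\mathfrak{sl}(n,\R).
\]
Thus $\fS_{n-2}(x)$ contains a positive definite form for every $x$, but the connection is not Levi-Civita for a metric of any signature on any non-empty open set.
\end{theorem}
\begin{proof}
Let $J_{ij}\coloneqq E_{ij}-E_{ji}$, and regard $\mathfrak{so}(m)$ as the span of the $J_{ij}$ with $i,j\le m$. We apply Lemma~\ref{lem:real} to
\[
P=J_{12},\qquad Q=E_{nn}+\sum_{i=2}^{n-1}J_{i,i+1}.
\]
The first row of $Q$ is zero, so the first component of $\theta$ is $(1+x_2^2/2)\,dx_1$. Hence $\theta$ is a coframe on all of $\R^n$.

We have $\fL_0=\mathfrak{so}(2)$. Assume that $\fL_{m-2}=\mathfrak{so}(m)$ with $2\le m<n$. The matrix $Q$ is the sum of $J_{m,m+1}$, an element of $\mathfrak{so}(m)$, and a matrix commuting with $\mathfrak{so}(m)$. So $\fL_{m-1}$ is generated by $\mathfrak{so}(m)$ and the matrices $[J_{im},J_{m,m+1}]=J_{i,m+1}$ with $i<m$. That is, $\fL_{m-1}=\mathfrak{so}(m+1)$.

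At the last step, $\fL_{n-1}$ contains $\mathfrak{so}(n)$ and $[J_{1n},E_{nn}]=E_{1n}+E_{n1}$. The traceless symmetric matrices form an irreducible real $\mathfrak{so}(n)$-module, so $\fL_{n-1}\supseteq\mathfrak{sl}(n,\R)$. All generators of $\fL$ are traceless, which gives $\fL_{n-1}=\fL=\mathfrak{sl}(n,\R)$. This algebra preserves no non-zero symmetric bilinear form.
\end{proof}

\section{Connections with large stability index}
For the chain $\fL_k$ to grow slowly, brackets must contribute very little. We therefore use a holonomy algebra with a large quotient in which every linear subspace is a subalgebra.

\begin{theorem}[Lower bound]\label{thm:lower}
For every $n\ge2$, there is an analytic connection on $\R^n$ with $k_0(x)=\lfloor n^2/4\rfloor$ for all $x$. Given a quadratic polynomial $f$ on $\R^n$ without critical points, the connection can be chosen so that $f$ is g-convex.
\end{theorem}
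\begin{proof}
Split $\R^n=V_0\oplus V_1\oplus V_2$ into coordinate subspaces, with $V_0=\R e_1$ and $\dim V_1=\lfloor n/2\rfloor$. Let $D$ act by $-1,0,1$ on $V_0,V_1,V_2$ respectively. Put
\[
\mathfrak{a}\coloneqq\Hom(V_0,V_1)\oplus\Hom(V_1,V_2),\qquad \fz\coloneqq\Hom(V_0,V_2),\qquad \fg\coloneqq\R D\oplus\mathfrak{a}\oplus\fz .
\]
Then $\dim\mathfrak{a}=\lfloor n/2\rfloor\lceil n/2\rceil=N$. We have $[D,F]=F$ for $F\in\mathfrak{a}$, as well as $[D,\fz]\subseteq\fz$, $[\mathfrak{a},\mathfrak{a}]=\fz$ and $[\mathfrak{a}+\fz,\fz]=0$. So $\fg$ is a Lie algebra and $\fz$ is an ideal of it. Choose a basis $F_1,\dots,F_N$ of $\mathfrak{a}$ and set
\[
P\coloneqq D+\sum_{j=1}^N\frac{x_1^j}{j!}F_j,\qquad u\coloneqq e^{x_2}.
\]
Write each $v\in\R^n$ as $v=v_1e_1+\bar v$ with $\bar v\in V_1\oplus V_2$. On constant vector fields we define
\[
\nabla_vw\coloneqq u\,(v_1w_1Pe_1+v_1P\bar w+w_1P\bar v).
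\]
This is symmetric in $v$ and $w$, so $\nabla$ is torsion-free. Its connection matrix is $\omega(v)=uv_1P+u(P\bar v)e_1^{\mathsf T}$. Since $P\bar v\in V_2$, the second term lies in $\fz$. Thus $\omega$ takes values in $\fg$, and $\fL(x)\subseteq\fg$.

We now compute modulo $\fz$. We have $\omega\equiv uP\,dx_1$, so the curvature is congruent to $P\,du\wedge dx_1$, and $du\wedge dx_1$ vanishes nowhere. Let $P^{(j)}$ be the $j$-th derivative of $P$ in $x_1$. For $i,j\ge1$,
\[
[P,P^{(j)}]\equiv P^{(j)},\quad [P^{(i)},P^{(j)}]\equiv0,\quad \nabla P\equiv P^{(1)}dx_1,\quad \nabla P^{(j)}\equiv(P^{(j+1)}+uP^{(j)})\,dx_1 .
\]
By \eqref{eq:rec}, the image of $\fL_k(x)$ in $\fg/\fz$ is spanned by $P,P^{(1)},\dots,P^{(k)}$. At every point, $P,P^{(1)},\dots,P^{(N)}$ are obtained from $D,F_1,\dots,F_N$ by a unitriangular matrix. Hence $\fL_k(x)\ne\fg$ for $k<N$, and $\fL_N(x)+\fz=\fg$. Taking brackets of lifts of elements of $\mathfrak{a}$ shows that $\fL_N(x)\supseteq[\mathfrak{a},\mathfrak{a}]=\fz$. Therefore $\fL_N(x)=\fg$ and $k_0(x)=N$.

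Finally, $\Hess_\nabla x_1(v,w)=-(\nabla_vw)_1=uv_1w_1$, so $x_1$ is g-convex. By \cite[Lemma~6.2]{WY}, in suitable affine coordinates we have $f=\nu y_1+q(y_2,\dots,y_n)$, where $\nu\ne0$ and $q$ is a polynomial. Then $(f,y_2,\dots,y_n)$ is a polynomial automorphism of $\R^n$, and we pull $\nabla$ back by it.
\end{proof}

\begin{remark}
If one takes $u=x_2$ in this proof, the Christoffel symbols become polynomials and the index is still $N$ everywhere. The sign of $u$ is used only for g-convexity.
\end{remark}

After a change of basis, Lemma~\ref{lem:real} applies to any $P$ of rank at most two. This gives two further local examples.

\begin{example}[Small dimensions]\label{ex:small}
Take $P=E_{1n}$ and $Q=\sum_{i<n}E_{i+1,i}$. The matrix $(\operatorname{ad}Q)^kP$ is upper triangular for $k<n$, whereas
\[
(\operatorname{ad}Q)^nP=\sum_{j=1}^{n-1}(-1)^j\binom nj E_{n-j+1,n-j}
\]
is not. So $k_0\ge n$. In particular, the index at a regular point can exceed $\lfloor n^2/4\rfloor$ when $n=2,3$.
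\end{example}

\begin{example}[Levi-Civita connections]
Let $n=4r$ and give $\R^n$ a form of signature $(2r,2r)$. Write $\R^n=(A\oplus A')\perp C$, where $A$ and $A'$ are dual null subspaces of dimension $r$. Identify $\mathfrak{so}(2r,2r)$ with $\Lambda^2\R^n$. Choose $Q$ in this algebra with eigenbases $(a_i)$ of $A$ and $(c_j)$ of $C$, whose eigenvalues $\lambda_i$ and $\mu_j$ have $2r^2$ distinct sums $\lambda_i+\mu_j$. Let $P=(\sum a_i)\wedge(\sum c_j)$.

The connection of Lemma~\ref{lem:real} is Levi-Civita, because $\omega$ takes values in $\mathfrak{so}(2r,2r)$. The algebra $A\wedge C+A\wedge A$ is abelian modulo $A\wedge A$. By the Vandermonde determinant, the elements $(\operatorname{ad}Q)^kP\in A\wedge C$ with $k<2r^2$ are linearly independent. Hence $k_0\ge n^2/8-1$.
\end{example}

\section{Completely reducible holonomy}\label{sec:red}
In this section and the next, $U$ is the ball of Lemma~\ref{lem:regular}. We complexify: $V\coloneqq\T U\otimes\C$ and $\fh\coloneqq\fL\otimes\C$, and from now on $\fL_k$ stands for $\fL_k\otimes\C$. This does not change $k_0$.

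Since $k_0$ is constant on $U$, we may replace $U$ by any smaller ball, not necessarily containing the original point. We call this \emph{shrinking} $U$. Each proof below involves finitely many families of vector spaces, obtained from subbundles by taking sums, products, brackets, images and kernels. We always shrink $U$ so that all of them have constant rank.

By a \emph{module bundle} we mean a direct sum $W$ of parallel subquotients of $V$ or $\End(V)$. It carries a parallel representation $\rho:\fh\to\End(W)$, and its curvature is $\rho(R)$. By Lemma~\ref{lem:regular}, a submodule of one fibre extends to a parallel subbundle. In particular, an ideal of one fibre of $\fh$ extends to a parallel bundle of ideals. Conversely, a parallel subbundle is a bundle of submodules, by Lemma~\ref{lem:growth}(a) applied to its stabilizer.

We first study the associative algebras generated by $\rho(\fL_k)$. Chains of subalgebras of a matrix algebra can have quadratic length. We therefore replace the dimension by an invariant that takes only linearly many values. Linear bounds are also known for the discrete analogue, namely irredundant generating sets of matrix algebras; see \cite{BF}, which builds on work of Laffey.

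Let $W$ be a complex vector space of dimension $w\ge1$, and let $A\subseteq\End(W)$ be a unital subalgebra. Its Jacobson radical $J$ is the set of elements that annihilate every composition factor of $W$. It is nilpotent, and
\begin{equation}\label{eq:rad}
J=\{X\in A:\tr(XY)=0\text{ for all }Y\in A\}.
\end{equation}
Let $\ell$ be the length of the $A$-module $W$, let $\kappa$ be the number of isomorphism classes of its composition factors, and let $\tau$ be the length of its largest semisimple quotient $W/JW$. We define
\[
\Phi(A)\coloneqq\ell+(\ell-\kappa)+\tau .
\]

\begin{lemma}[Monotonicity]\label{lem:Phi}
We have $\Phi(A)\ge2$, and $\Phi(A)\le3w-2$ unless $A$ consists of scalars. If $A\subseteq A'$ are unital subalgebras with radicals $J,J'$, then $\Phi(A)\ge\Phi(A')$. If equality holds, then
\begin{equation}\label{eq:plateau}
J\subseteq J',\qquad A'=A+J',\qquad JW=J'W .
\end{equation}
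\end{lemma}
\begin{proof}
Clearly $2\le\Phi(A)\le3w-1$. The value $3w-1$ forces $\ell=\tau=w$ and $\kappa=1$. In that case $W$ is a direct sum of isomorphic one-dimensional modules, and $A$ consists of scalars.

We mark the invariants of $A'$ by primes. Let $S_1,\dots,S_{\kappa'}$ be the distinct composition factors for $A'$. Let $m_a$ be the multiplicity of $S_a$, and let $\nu_a$ be its length as an $A$-module. Then $\ell=\sum m_a\nu_a\ge\ell'$ and $\kappa\le\sum\nu_a$. Hence
\[
\ell-\kappa\ge\sum(m_a-1)\nu_a\ge\sum(m_a-1)=\ell'-\kappa' .
\]
Each of the $\tau'$ simple summands of $W/J'W$ has a simple quotient as an $A$-module, so $\tau\ge\tau'$. This proves $\Phi(A)\ge\Phi(A')$.

If equality holds, then $\ell=\ell'$, $\kappa=\kappa'$ and $\tau=\tau'$. The first two equalities say that the $S_a$ remain simple and pairwise non-isomorphic over $A$. Thus $J=A\cap J'$. By the density theorem, $A$ maps onto $\bigoplus_a\End(S_a)=A'/J'$. Lastly, the surjection $W/JW\to W/J'W$ is a map between $A$-modules of the same length, so it is bijective.
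\end{proof}

\begin{proposition}[Irreducibility]\label{prop:irr}
Let $W$ be a module bundle of rank $w\ge2$ with irreducible fibres. After shrinking $U$, the algebra $\fL_{3w-4}$ acts irreducibly on each fibre of $W$.
\end{proposition}
\begin{proof}
Let $A_k$ be the unital associative algebra generated by $\rho(\fL_k)$, and let $J_k$ be its radical. By \eqref{eq:rad}, the $J_k$ are subbundles after shrinking. By \eqref{eq:rec}, $\nabla A_k\subseteq A_{k+1}$. If $A_k$ is parallel, it contains $\rho(\fh)$ by Lemma~\ref{lem:growth}(a), and so $A_k=\End(W)$ by Burnside's theorem. In particular, $A_0$ is not the bundle of scalars.

Fix a point of $U$. At this point, the $3w-2$ numbers $\Phi(A_0),\dots,\Phi(A_{3w-3})$ are non-increasing and lie in $\{2,\dots,3w-2\}$. So $\Phi(A_k)=\Phi(A_{k+1})$ for some $k\le3w-4$. The relations \eqref{eq:plateau} hold for $A_k\subseteq A_{k+1}$ at this point. Since all ranks are constant, they hold throughout $U$.

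We claim that $\nabla J_k\subseteq J_{k+1}$. Let $X$ be a section of $J_k$, let $Y$ be a section of $A_k$, and let $v$ be a tangent vector. Differentiating $\tr(XY)=0$ gives
\[
\tr((\nabla_vX)Y)=-\tr(X\nabla_vY)=0,
\]
because $X\in J_{k+1}$ and $\nabla_vY\in A_{k+1}$. Since $\nabla_vX\in A_{k+1}$, it is also orthogonal to $J_{k+1}$ for the trace form. Hence it is orthogonal to $A_k+J_{k+1}=A_{k+1}$, and the claim follows from \eqref{eq:rad}.

Consequently $\nabla(J_kW)\subseteq J_{k+1}W=J_kW$. Thus $J_kW$ is parallel. It is a proper subbundle because $J_k$ is nilpotent, so it is zero by irreducibility. Then $J_{k+1}=0$ and $A_{k+1}=A_k$. Therefore $A_k$ is parallel and equals $\End(W)$.
\end{proof}

We use three standard facts on complex Lie algebras \cite[Chapter~I, \S6]{Bourbaki}. A linear Lie algebra that acts completely reducibly is reductive, that is, the direct sum of its centre and its derived algebra, which is semisimple. Finite-dimensional modules over a semisimple Lie algebra are completely reducible (Weyl). Every $1$-cocycle with values in such a module is a coboundary (Whitehead). Here a \emph{$1$-cocycle} is a linear map $c$ satisfying
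\begin{equation}\label{eq:cocycle}
c([X,Y])=X\cdot c(Y)-Y\cdot c(X).
\end{equation}
These facts show that, once the action is irreducible, one more derivative yields the whole semisimple part.

\begin{proposition}\label{prop:red}
Let $W=W_1\oplus\cdots\oplus W_r$ be a direct sum of module bundles with irreducible fibres, of total rank $w\ge1$. After shrinking $U$, we have $\rho(\fL_{3w-3})=\rho(\fh)$.
\end{proposition}
\begin{proof}
For $w=1$ this is Lemma~\ref{lem:growth}(b). Let $w\ge2$ and $k\coloneqq3w-4$. Put $\mathfrak{d}\coloneqq\bigoplus_i\End(W_i)$, and let $\mathfrak{c}$ be its centre. By Proposition~\ref{prop:irr}, $\fL_k$ acts irreducibly on every $W_i$. So for $j\ge k$ the algebra $\fs_j\coloneqq[\rho(\fL_j),\rho(\fL_j)]$ is semisimple, and Schur's lemma gives $\rho(\fL_j)\subseteq\fs_j\oplus\mathfrak{c}$. In particular, $\fs_k$ acts irreducibly on every $W_i$. The Leibniz rule gives $\nabla\fs_k\subseteq\fs_{k+1}$.

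We show that $\fs_{k+1}$ is parallel. Fix a point and a tangent vector $v$ at it, and consider on the fibres the map
\[
\sigma:\fs_{k+1}\to\mathfrak{d}/\fs_{k+1},\qquad \sigma(X)\coloneqq\nabla_vX+\fs_{k+1}.
\]
It does not depend on how $X$ is extended to a section of $\fs_{k+1}$, and it is a $1$-cocycle. By Whitehead's lemma, $\sigma(X)=[X,Z]+\fs_{k+1}$ for some $Z\in\mathfrak{d}$. By Weyl's theorem, we may take $Z$ in an $\fs_k$-invariant complement of $\fs_{k+1}$ in $\mathfrak{d}$. Since $\sigma$ vanishes on $\fs_k$, we get $[\fs_k,Z]=0$. Schur's lemma gives $Z\in\mathfrak{c}$, and hence $\sigma=0$.

By Lemma~\ref{lem:growth}(a), the parallel bundle $\fs_{k+1}\oplus\mathfrak{c}$ contains $\rho(\fh)$. So $\fs_{k+1}=[\rho(\fh),\rho(\fh)]$, and $\rho(\fh)/\fs_{k+1}$ has rank at most $r\le w$. By Lemma~\ref{lem:growth}(b), $\fL_{w-1}$ maps onto this quotient. As $w-1\le k+1$, we conclude that $\rho(\fL_{k+1})=\rho(\fh)$.
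\end{proof}

\begin{theorem}[Upper bound I]\label{thm:reductive}
If $x$ is regular and $\fL(x)$ acts completely reducibly on $\T_x\M$, then $k_0(x)\le3n-3$. This applies, in particular, at the regular points of the Levi-Civita connection of any Riemannian metric.
\end{theorem}
\begin{proof}
Complete reducibility is preserved by complexification, so Proposition~\ref{prop:red} applies to $W=V$.
\end{proof}

The connection of Theorem~\ref{thm:LCsharp} has irreducible holonomy and index $n-1$. So Theorem~\ref{thm:reductive} is optimal within a factor of three.

\section{Arbitrary holonomy}
We begin with the source of the number $N=\lfloor n^2/4\rfloor$. For commutative $\fg$, the following lemma is Schur's classical bound. The passage to leading terms is Malcev's method \cite{Malcev}.

\begin{lemma}[Abelian quotients]\label{lem:abelian}
Every Lie subalgebra $\fg\subseteq\C^{n\times n}$ satisfies $\dim\fg/[\fg,\fg]\le N+1$. If $\fg$ consists of nilpotent matrices, then $\dim\fg/[\fg,\fg]\le N$.
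\end{lemma}
\begin{proof}
The second assertion follows from the first by adding the scalar matrices to $\fg$.

Grade $\C^{n\times n}$ by $\deg E_{ij}=2^i-2^j$. For a subspace $S$, let $\operatorname{in}(S)$ be the span of the components of highest degree of its elements. Then $\dim\operatorname{in}(S)=\dim S$ and $[\operatorname{in}(\fg),\operatorname{in}(\fg)]\subseteq\operatorname{in}([\fg,\fg])$. Replacing $\fg$ by the subalgebra $\operatorname{in}(\fg)$ therefore does not decrease $\dim\fg/[\fg,\fg]$. The off-diagonal units have distinct non-zero degrees. So we may assume that $\fg$ is spanned by its space $\mathfrak{t}$ of diagonal matrices and by some off-diagonal units.

Write $i\sim j$ if every element of $\mathfrak{t}$ has equal $i$-th and $j$-th diagonal entries. If there are $s$ classes, then $\dim\mathfrak{t}\le s$. Call an off-diagonal unit \emph{essential} if it lies in $\fg$ but not in $[\fg,\fg]$. If $E_{ij}$ is essential, then $[\mathfrak{t},E_{ij}]=0$, so $i\sim j$. It follows that $E_{ji}\notin\fg$, since otherwise $E_{ii}-E_{jj}\in\mathfrak{t}$.

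Form a graph on $\{1,\dots,n\}$ with an edge $\{i,j\}$ for each essential $E_{ij}$. Its number of edges $e$ is the number of essential units. This graph has no triangle. Indeed, the vertices of a triangle could be named so that $E_{ij}$ and $E_{jk}$ are essential. Then $E_{ik}\in[\fg,\fg]$, so neither $E_{ik}$ nor $E_{ki}$ is essential.

Every edge lies within a class. We may thus add $s-1$ edges joining the classes in a path without creating a triangle. By Mantel's theorem, a triangle-free graph on $n$ vertices has at most $N$ edges. Hence $\dim\fg/[\fg,\fg]\le s+e\le N+1$.
\end{proof}

The next two lemmas concern a single fibre of $\fh$. They reduce the generation of $\fh$ to that of finitely many quotients, in the spirit of Gasch\"utz's theory of crowns in finite soluble groups \cite{Gaschutz}.

Let $\fn\subseteq\fh$ be the kernel of the action on the direct sum of the composition factors of $V$. This ideal consists of nilpotent endomorphisms, and $\fh/\fn$ is reductive. For each composition factor $W$ of the $\fh$-module $\fn$, we define
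\[
K_W\coloneqq\ker(\fh\to\End(W)),\qquad I_W\coloneqq\{X\in K_W: c(X)=0\text{ for every $1$-cocycle }c:\fh\to W\}.
\]
By Engel's theorem, $\fn$ annihilates a non-zero vector of $W$. The vectors annihilated by $\fn$ form a submodule, so $\fn\subseteq K_W$.

\begin{lemma}\label{lem:crown}
The subspace $I_W$ is an ideal of $\fh$. If $W$ is the trivial module, then $\dim\fh/I_W\le N+1$. Otherwise, $K_W/I_W$ is isomorphic to $W^m$ as an $\fh$-module, where $m\dim W\le N$.
\end{lemma}
\begin{proof}
By \eqref{eq:cocycle}, each $1$-cocycle restricts to a homomorphism of $\fh$-modules $K_W\to W$ that vanishes on $[K_W,K_W]$. So $I_W$ is an ideal, and $K_W/I_W$ is abelian and isomorphic to $W^m$ for some $m\ge0$. If $W$ is trivial, then $I_W=[\fh,\fh]$, and Lemma~\ref{lem:abelian} applies.

Suppose that $W$ is not trivial. The quotient $K_W/(\fn+I_W)$ is an abelian ideal of the reductive algebra $\fh/(\fn+I_W)$, so it is central. It is also a direct sum of copies of $W$, so it is zero. Thus $K_W/I_W$ is an abelian quotient of $\fn$, and Lemma~\ref{lem:abelian} gives $m\dim W\le N$.
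\end{proof}

\begin{lemma}\label{lem:generate}
Let $\mathfrak{l}\subseteq\fh$ be a subalgebra. If $\mathfrak{l}+\fn=\fh$, and $\mathfrak{l}+I_W=\fh$ for every composition factor $W$ of $\fn$, then $\mathfrak{l}=\fh$.
\end{lemma}
\begin{proof}
Suppose that $\mathfrak{l}$ lies in a maximal proper subalgebra $\fm$. Then $\fm+\fn=\fh$. We first check that $[\fn,\fn]\subseteq\fm$. If not, maximality gives $\fm+[\fn,\fn]=\fh$, and so $(\fm\cap\fn)+[\fn,\fn]=\fn$. Since $\fn$ is nilpotent, this forces $\fm\cap\fn=\fn$ and $\fm=\fh$, a contradiction.

It follows that $\fm\cap\fn$ is normalized by both $\fm$ and $\fn$, so it is an ideal of $\fh$. The module $W\coloneqq\fn/(\fm\cap\fn)$ is non-zero. It is irreducible, because an ideal $\fn'$ strictly between $\fm\cap\fn$ and $\fn$ would give a subalgebra $\fm+\fn'$ strictly between $\fm$ and $\fh$. Define $c:\fh\to W$ by
\[
c(Y+Z)\coloneqq Z+(\fm\cap\fn),\qquad Y\in\fm,\quad Z\in\fn .
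\]
As $[\fn,\fn]\subseteq\fm\cap\fn$, this is a $1$-cocycle, and its kernel is $\fm$. Hence $I_W\subseteq\fm$, which contradicts $\mathfrak{l}+I_W=\fh$.
\end{proof}

\begin{theorem}[Upper bound II]\label{thm:upper}
At every regular point $x$ of a connection in dimension $n\ge2$,
\[
k_0(x)\le\max\left\{\frac{n^2}{4},\ \frac{13n}{4}-3\right\}.
\]
For $n\ge12$, the largest stability index at a regular point is exactly $\lfloor n^2/4\rfloor$.
\end{theorem}
\begin{proof}
Let $k$ be the integer part of the maximum, so that $k\ge N$ and $k\ge3n-3$. The composition factors of $V$ and of $\fn$ extend to module bundles. The ideals $\fn$, $K_W$ and $I_W$ extend to parallel bundles of ideals. Up to isomorphism, only finitely many $W$ occur. We shrink $U$ as in Section~\ref{sec:red} and verify the hypotheses of Lemma~\ref{lem:generate} for $\mathfrak{l}=\fL_k$.

Proposition~\ref{prop:red}, applied to the direct sum of the composition factors of $V$, gives
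\begin{equation}\label{eq:modn}
\fL_{3n-3}+\fn=\fh .
\end{equation}
Now let $W$ be a composition factor of $\fn$, of dimension $w$. If $W$ is trivial, then $\fL_N+I_W=\fh$ by Lemmas~\ref{lem:crown} and \ref{lem:growth}(b).

Suppose that $W$ is not trivial, and put $k_1\coloneqq3\min\{w,n\}-3$. Then $\fL_{k_1}+K_W=\fh$. For $w\le n$ this is Proposition~\ref{prop:red} applied to $W$. For $w>n$ it follows from \eqref{eq:modn} and $\fn\subseteq K_W$. For $j\ge k_1$, consider the subspace
\[
\bigl((\fL_j+I_W)\cap K_W\bigr)/I_W\ \subseteq\ K_W/I_W\cong W^m .
\]
It is invariant under $\fL_j$, and $K_W$ acts trivially on it. Hence it is an $\fh$-submodule. Its codimension in $K_W/I_W$ equals the codimension of $\fL_j+I_W$ in $\fh$. That codimension is therefore a multiple of $w$, and it is at most $mw$. By Lemma~\ref{lem:growth}(b), it drops at every step until it is zero. So $\fL_{k_1+m}+I_W=\fh$. By Lemma~\ref{lem:crown},
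\[
k_1+m\le3\min\{w,n\}-3+\frac{n^2}{4w}.
\]
The right side is convex in $w$ on $[1,n]$ and decreasing for $w\ge n$. Its values at $w=1$ and $w=n$ are $n^2/4$ and $13n/4-3$. Hence $k_1+m\le k$.

Lemma~\ref{lem:generate} now gives $\fL_k=\fh$, which proves the inequality. Finally,
\[
\frac{n^2}{4}-\Bigl(\frac{13n}{4}-3\Bigr)=\frac{(n-1)(n-12)}{4}.
\]
So $k_0(x)\le N$ when $n\ge12$. This value is attained at every regular point of the connection in Theorem~\ref{thm:lower}.
\end{proof}

\begin{remark}
For $2\le n\le11$, Theorem~\ref{thm:lower}, Example~\ref{ex:small} and Theorem~\ref{thm:upper} place the largest index at a regular point between $\max\{n,\lfloor n^2/4\rfloor\}$ and $\lfloor13n/4\rfloor-3$. We have not determined its exact value in these dimensions.
\end{remark}

\end{document}
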